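# Newton's method for generalized equations: a sequential Rademacher theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** For a strongly regular generalized equation, the sequence of Newton iterates is known to be a locally Lipschitz function of the starting point and the parameter, with values in $l_\infty$. We ask whether this function is differentiable almost everywhere. In finite dimensions, for a $C^2$ smooth part and an ample parameterization, we prove that it is whenever the derivative of the linearized inverse passes a logarithmic integral test at almost every point. The test is also necessary if the conclusion is to hold for all systems with the same linearization and one additional smooth scalar equation. Among concave bounds $\omega$ on the $L^1$ modulus of continuity of that derivative, the sharp condition is $\int_0\omega(t)\,dt/(t\log(1/t))<\infty$. In particular, there is a strongly convex problem in one variable for which the iterates converge quadratically while their derivatives diverge, for every nearby starting point and almost every nearby parameter.

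**Keywords** Newton's method, generalized equations, strong regularity, Rademacher's theorem, ample parameterization, differentiation of algorithms.

**Mathematics Subject Classification (2020)** 49J53, 49K40, 65J15, 90C31

## 1 Introduction and Background

The classical implicit function theorem provides both a solution and its derivative. For a *generalized equation*

$$(1.1)\qquad f(p,x)+F(x)\ni0,$$

where $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$ and $F:\mathbb R^n\rightrightarrows\mathbb R^n$, Robinson's theorem [15] provides only a Lipschitz continuous solution $s(p)$. Rademacher's theorem then restores the derivative at almost every $p$.

Dontchev and Rockafellar [6] extended Robinson's theorem to Newton's method in the form introduced by Josephy [9],

$$(1.2)\qquad f(p,x_k)+D_xf(p,x_k)(x_{k+1}-x_k)+F(x_{k+1})\ni0,\qquad x_0=u.$$

They showed that the whole sequence $\xi(u,p)=\{x_k(u,p)\}_{k\ge1}$ is a Lipschitz continuous function with values in $l_\infty(\mathbb R^n)$. A counterpart under metric regularity is given in [1].

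Here the second step is missing, because Rademacher's theorem fails in $l_\infty$. For instance, $p\mapsto\{k^{-1}\sin kp\}$ is Lipschitz continuous and nowhere differentiable. *Does Rademacher's theorem nevertheless hold for the sequences generated by Newton's method?*

The question has a computational meaning. The values of $\xi$ lie in the closed subspace of convergent sequences, on which taking the limit is a bounded linear operation. Differentiability of $\xi(u,\cdot)$ at $p$ therefore implies that $s$ and all the $x_k(u,\cdot)$ are differentiable at $p$, with

$$(1.3)\qquad D_px_k(u,p)\to Ds(p).$$

This is the property that justifies computing sensitivities by differentiating the algorithm.

For smooth iterations, (1.3) goes back to Gilbert [7]. Bolte, Pauwels and Vaiter [3] proved it almost everywhere for path differentiable iterations with a contractive conservative Jacobian. They obtained a linear rate in the semialgebraic piecewise smooth case, which Grazzi, Pontil and Salzo [8] improved. Quadratically convergent smooth iterations are treated in [4], where a nonsmooth extension is proposed for future work. These results require structure that strong regularity does not supply, and they do not address differentiability in $l_\infty$.

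We impose no such structure on $F$. Instead we use ample parameterization, which is not needed in [3, 8]. Section 2 shows that (1.3) then always holds in the mean. Section 3 gives a pointwise integral test for the differentiability of $\xi$, and proves that the test is necessary once a smooth scalar equation may be adjoined. Section 4 constructs mappings $F$ for which (1.3) fails almost everywhere with no additional equation.

Behind these results is the question of whether translates $\phi(y+v_k)$ of a bounded measurable function converge to $\phi(y)$ almost everywhere. Parrish and Rosenblatt [14] showed that on an interval this happens for all sequences $v_k\to0$ exactly when $\phi$ agrees almost everywhere with a Riemann integrable function. Komjáth [12] constructed large sets containing no translate of a given sequence, and our use of random cells in Section 4 follows an idea of Kolountzakis [11]. In our setting the displacements $v_k$ are not given in advance. They depend on the point and on the function $\phi$ itself.

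We now fix the notation. Norms are Euclidean or the induced operator norms, $B_r(x)$ is a closed ball, and $|E|$ is Lebesgue measure. Differentiability is meant in the Fréchet sense. We use the following assumptions.

**(A1)** The point $\bar x$ solves (1.1) for $\bar p$, and $f$ is $C^2$ around $(\bar p,\bar x)$.

**(A2)** With $h(x)=f(\bar p,\bar x)+D_xf(\bar p,\bar x)(x-\bar x)$, the mapping $G=h+F$ is *strongly regular* at $\bar x$ for $0$. That is, near $(0,\bar x)$ the graph of $G^{-1}$ is the graph of a Lipschitz function $\sigma$ defined around $0$.

**(A3)** The parameterization is *ample* [5], that is, $D_pf(\bar p,\bar x)$ is surjective.

The next result is contained in [6, Theorems 2.1 and 3.1].

**Theorem 1.1** (sequential implicit function theorem). *Under* (A1) *and* (A2) *there are neighborhoods $U$ of $\bar x$ and $Q$ of $\bar p$, and a constant $\gamma\ge1$, with the following properties. For $(u,p)\in U\times Q$, exactly one sequence $\xi(u,p)$ in $U$ satisfies* (1.2). *It converges to the locally unique solution $s(p)$ of* (1.1), *with*

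$$(1.4)\qquad \|x_{k+1}-s(p)\|\le\gamma\|x_k-s(p)\|^2\quad\text{for all }k\ge0.$$

*Moreover, $s$ is Lipschitz continuous around $\bar p$ and $\xi$ is Lipschitz continuous around $(\bar x,\bar p)$.*

Fix an open ball $V$ centered at $0$ such that $\sigma$ is defined on the closure of $2V$. Extend $\sigma$ from that closure to $\mathbb R^n$ with a Lipschitz constant $\kappa>0$, and set $D\sigma=0$ where the derivative does not exist. Define

$$\omega_\sigma(t)=\sup_{\|v\|\le t}\int_V\|D\sigma(y+v)-D\sigma(y)\|\,dy.$$

Continuity of translation in $L^1$ gives $\omega_\sigma(t)\to0$ as $t\to0$. Throughout the paper,

$$t_k=2^{-2^k},\qquad\text{so that}\quad t_{k+1}=t_k^2.$$

**Steady points.** *Let $\mu$ be the measure on $\mathbb R^n$ that is concentrated on $B_{1/2}(0)$ and given there by*

$$d\mu(v)=\frac{dv}{\|v\|^n\log(1/\|v\|)}.$$

*A point $y$ will be called a steady point of $\sigma$ if $\sigma$ is differentiable at $y$ and*

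$$(1.5)\qquad \mu\{v\mid\|D\sigma(y+v)-D\sigma(y)\|>\varepsilon\}<\infty\quad\text{for every }\varepsilon>0.$$

All the shells $t_{k+1}<\|v\|\le t_k$ have the same $\mu$-measure. Thus $\mu$ gives equal weight to each step of a quadratically convergent process.

## 2 Newton's method and the mean convergence of its derivatives

We first express the iterates as values of the single function $\sigma$. Let

$$H(p,w,x)=h(x)-f(p,w)-D_xf(p,w)(x-w).$$

Write $x_\infty=s(p)$ and define, for $k\ge1$,

$$y_k=H(p,x_{k-1},x_k),\qquad y_\infty=H(p,x_\infty,x_\infty),$$

$$e_k=f(p,x_k)-f(p,x_{k-1})-D_xf(p,x_{k-1})(x_k-x_{k-1}),\qquad e_\infty=0.$$

For $1\le k\le\infty$, relations (1.1) and (1.2) give

$$(2.1)\qquad y_k=h(x_k)-f(p,x_k)+e_k\in G(x_k).$$

By (A3) we may split the coordinates as $p=(p',p'')$ with $D_{p'}f(\bar p,\bar x)$ invertible. The letters $C$ and $c$ denote positive constants, independent of $k$, $u$ and $p$, which may change from line to line.

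**Lemma 2.1** (basic estimates). *Under* (A1)–(A3), *the neighborhoods in Theorem 1.1 can be reduced to bounded open sets $U$ and $Q=Q'\times Q''$ on which the following hold.*

(a) *For $1\le k\le\infty$ one has $y_k\in V$ and $x_k=\sigma(y_k)$.*

(b) *For $1\le k<\infty$, the function $e_k(u,\cdot)$ has Lipschitz constant $Ct_k$, and*
$$\|x_k-x_\infty\|+\|y_k-y_\infty\|+\|e_k\|\le Ct_k^2.$$

(c) *For $1\le k\le\infty$ one has $\|p_1'-p_2'\|\le C\|y_k(u,p_1',p'')-y_k(u,p_2',p'')\|$. Consequently, for every measurable $E\subset\mathbb R^n$,*

$$(2.2)\qquad |\{p\in Q\mid y_k(u,p)\in E\}|\le C|E|.$$

**Proof.** The function $H$ is $C^1$ and vanishes at $(\bar p,\bar x,\bar x)$, where its derivative is $(-D_pf(\bar p,\bar x),0,0)$. For small $\rho>0$, therefore, all $p\in B_\rho(\bar p)$ and $w,x\in B_\rho(\bar x)$ satisfy $H(p,w,x)\in V$ and

$$(2.3)\qquad \|D_wH\|\le\frac1{4\kappa},\qquad \|D_xH\|=\|D_xf(\bar p,\bar x)-D_xf(p,w)\|\le\frac1{4\kappa}.$$

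The sequence $\xi(\bar x,\bar p)$ is constant. We can thus reduce $U$ and $Q$ so that $\xi$ is Lipschitz continuous on $U\times Q$, $Q\subset B_{\rho/2}(\bar p)$, and all the $x_k$ lie in $B_{\rho/2}(\bar x)$. For small $\rho$, (a) follows from (2.1) and (A2).

We also arrange that $\gamma\|u-s(p)\|\le1/4$. Then (1.4) gives $\|x_k-x_\infty\|\le t_k^2$ for $k\ge0$, and hence $\|x_k-x_{k-1}\|\le2t_k$. Now

$$e_k=\Big(\int_0^1\big[D_xf(p,x_{k-1}+\tau(x_k-x_{k-1}))-D_xf(p,x_{k-1})\big]d\tau\Big)(x_k-x_{k-1}).$$

Both factors are bounded by $Ct_k$ and are Lipschitz continuous in $p$, uniformly in $k$. Together with (2.1), this proves (b).

The functions $x_k(u,\cdot)$ have a common Lipschitz constant. For small $\rho$, all the functions $p\mapsto y_k(u,p)+D_pf(\bar p,\bar x)p$ therefore have Lipschitz constant at most $1/(2\|D_{p'}f(\bar p,\bar x)^{-1}\|)$. This gives the first inequality in (c). For fixed $p''$, the inverse of $y_k(u,\cdot,p'')$ then multiplies measure by at most a fixed constant. Integration in $p''$ yields (2.2). $\square$

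From now on $U$ and $Q$ are as in Lemma 2.1.

**Lemma 2.2** (composition with nearby mappings). *Let $\phi$ be a bounded Borel matrix function on $\mathbb R^n$ and let $W\subset\mathbb R^n$ be a ball. Suppose that Borel mappings $g_1,g_2:\Omega\to W$ satisfy $\|g_1-g_2\|\le t/2$, and that $|g_i^{-1}(E)|\le C_0|E|$ for all Borel sets $E$. Then*

$$\int_\Omega\|\phi\circ g_1-\phi\circ g_2\|\le2^{n+1}C_0\sup_{\|v\|\le t}\int_W\|\phi(y+v)-\phi(y)\|\,dy.$$

**Proof.** Let $\delta(y)$ be the mean of $\|\phi-\phi(y)\|$ over $B_t(y)$. Then $\int_W\delta$ is at most the supremum on the right. If $\|y-y'\|\le t/2$, the ball $B_{t/2}(y)$ lies in both $B_t(y)$ and $B_t(y')$. Averaging the triangle inequality over this ball gives
$$\|\phi(y)-\phi(y')\|\le2^n(\delta(y)+\delta(y')).$$
Substitute $y=g_1$ and $y'=g_2$ and integrate. $\square$

**Theorem 2.3** (convergence of derivatives in the mean). *Under* (A1)–(A3), *for all sufficiently large $k$ and all $u\in U$,*

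$$(2.4)\qquad \int_Q\|D_px_k(u,p)-Ds(p)\|\,dp\le C(\omega_\sigma(t_k)+t_k).$$

*In particular, for every $u\in U$ and almost every $p\in Q$, the sequence $D_px_k(u,p)$ either converges to $Ds(p)$ or has no limit.*

**Proof.** Fix $u$. By Rademacher's theorem and (2.2), for almost every $p$ all the $x_k$ are differentiable at $p$ and $\sigma$ is differentiable at all the $y_k$, including $k=\infty$. Differentiating (2.1) and using (2.3) and Lemma 2.1(b), we get

$$\|D_py_k-Dy_\infty\|\le\frac1{4\kappa}\|D_px_k-Ds\|+Ct_k.$$

Since $D_px_k=D\sigma(y_k)D_py_k$ for $k\le\infty$, it follows that

$$\|D_px_k-Ds\|\le C\|D\sigma(y_k)-D\sigma(y_\infty)\|+Ct_k.$$

For large $k$ we have $\|y_k-y_\infty\|\le t_k/2$, so Lemma 2.2 gives (2.4). A subsequence of $D_px_k(u,\cdot)$ then converges to $Ds$ almost everywhere, which proves the last assertion. $\square$

When $D\sigma$ has locally bounded variation, the right side of (2.4) is $O(2^{-2^k})$.

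## 3 A Rademacher theorem for the Newton iterations

We now pass from convergence in the mean to differentiability of the entire sequence.

**Theorem 3.1** (Rademacher theorem for Newton's iteration). *Assume* (A1)–(A3) *and let $u\in U$. For almost every $p\in Q$ such that $y_\infty(p)$ is a steady point of $\sigma$, the function $\xi:U\times Q\to l_\infty(\mathbb R^n)$ is differentiable at $(u,p)$, and* (1.3) *holds.*

*In particular, if almost every point of $V$ is steady, these conclusions hold for every $u\in U$ and almost every $p\in Q$.*

The main work is to show that $\sigma$ is differentiable at the points $y_k$ uniformly in $k$. The first step is a variant of the classical argument for Marcinkiewicz integrals; see [16, Chapter I].

**Lemma 3.2** (uniform differentiability along the iterates). *Assume* (A1)–(A3) *and let $u\in U$. For almost every $p\in Q$ such that $y_\infty(p)$ is steady,*

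$$(3.1)\qquad \sup_{k\ge1}\|\sigma(y_k+v)-\sigma(y_k)-D\sigma(y_k)v\|=o(\|v\|)\quad\text{as }v\to0.$$

**Proof.** Fix a rational $\varepsilon>0$, a rational matrix $A$ and an integer $N\ge4$. Define the Borel sets

$$\begin{aligned}
E&=\{z\in\mathbb R^n\mid\|D\sigma(z)-A\|>2\varepsilon\},\\
Y&=\{y\in V\mid\|D\sigma(y)-A\|\le\varepsilon,\ \mu(E-y)\le N\},\\
Z&=\{y\in Y\mid |Y\cap B_r(y)|\ge\tfrac12|B_r(y)|\text{ for }0<r\le1/N\}.
\end{aligned}$$

If $y$ is steady and $\|D\sigma(y)-A\|\le\varepsilon$, then $\mu(E-y)<\infty$. Also, $Y$ increases with $N$. By the Lebesgue density theorem, for each $\varepsilon$ the countably many sets $Z$ therefore cover almost all steady points in $V$.

Let $E_k=\{z\in E\mid\operatorname{dist}(z,Z)<t_k\}$. These sets are bounded and decrease with $k$. We claim that

$$(3.2)\qquad \sum_k|E_k|<\infty.$$

Take $z\in E_k$ and $y\in Z$ with $\|y-z\|<t_k$. For $t_k\le r\le1/N$ we have $B_r(y)\subset B_{2r}(z)$, and hence

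$$|Y\cap(B_{2r}(z)\setminus B_{r/4}(z))|\ge\tfrac14|B_r(0)|.$$

For $r=8^{-i}$ these shells are disjoint, and the $i$-th one contributes at least $c/i$ to $\mu(Y-z)$. Summing over $\log_8N\le i\le2^k/3$ gives $\mu(Y-z)\ge ck$ whenever $k\ge k_0$, where $k_0$ is independent of $z$. Thus the number of indices $k\ge k_0$ with $z\in E_k$ is at most $\mu(Y-z)/c$. By Tonelli's theorem and the symmetry of $\mu$,

$$c\sum_{k\ge k_0}|E_k|\le\int_E\mu(Y-z)\,dz=\int_Y\mu(E-y)\,dy\le N|V|.$$

This proves (3.2).

Let $E_k^*$ be the set of points $z$ such that $|E_k\cap B_r(z)|>\varepsilon|B_r(z)|$ for some $r>0$. The Hardy–Littlewood maximal inequality [16] gives $|E_k^*|\le C|E_k|/\varepsilon$. By (2.2), (3.2) and the Borel–Cantelli lemma, almost every $p$ satisfies $y_k\notin E_k^*$ for all large $k$.

Consider such a $p$ with $y_\infty\in Z$. Since $Z\cap E=\emptyset$, the density theorem and (2.2) allow us to assume also that $E$ has density zero at $y_\infty$. Let $k$ be so large that $y_k\notin E_k^*$ and $\|y_k-y_\infty\|<t_k/2$.

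If $r\le t_k/2$, then $E\cap B_r(y_k)\subset E_k$, so $E$ fills at most the fraction $\varepsilon$ of $B_r(y_k)$. If $r>t_k/2$, then $B_r(y_k)\subset B_{2r}(y_\infty)$, and the same conclusion holds for $r$ below a bound independent of $k$. Outside $E$ we have $\|D\sigma-D\sigma(y_\infty)\|\le3\varepsilon$. Therefore

$$(3.3)\qquad \limsup_{k\to\infty,\ r\to0}\ \frac1{|B_r(0)|}\int_{B_r(y_k)}\|D\sigma(z)-D\sigma(y_\infty)\|\,dz\le(3+2\kappa)\varepsilon.$$

Now let $\varepsilon$, $A$ and $N$ vary, and use (2.2) for $k=\infty$. We find that the left side of (3.3) is zero for almost every $p$ such that $y_\infty(p)$ is steady. Fix such a $p$ at which, in addition, $\sigma$ is differentiable at every $y_k$. By (2.2), this excludes only a null set.

The functions

$$w\mapsto r^{-1}[\sigma(y_k+rw)-\sigma(y_k)]-D\sigma(y_\infty)w,\qquad w\in B_1(0),$$

vanish at $0$ and have Lipschitz constant $2\kappa$. Their derivatives tend to zero in $L^1$ as $k\to\infty$ and $r\to0$. Every uniform cluster point is therefore zero, so by the Arzelà–Ascoli theorem they tend to zero uniformly. Hence for each $\eta>0$ there are $k_1$ and $r_1>0$ with

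$$\|\sigma(y_k+v)-\sigma(y_k)-D\sigma(y_\infty)v\|\le\eta\|v\|\quad\text{for }k\ge k_1,\ \|v\|\le r_1.$$

This implies $\|D\sigma(y_k)-D\sigma(y_\infty)\|\le\eta$ for $k\ge k_1$. The corresponding terms in (3.1) are then at most $2\eta\|v\|$, and each of the finitely many other terms is $o(\|v\|)$. $\square$

**Proof of Theorem 3.1.** Let $p$ satisfy (3.1). For sequences in $l_\infty(\mathbb R^n)$ define

$$\Sigma(\{z_k\})=\{\sigma(z_k)\},\qquad \mathcal H(u,p,\{w_k\})=\{H(p,w_{k-1},w_k)\}\quad\text{with }w_0=u.$$

Property (3.1) says that $\Sigma$ is differentiable at $\{y_k\}$, and its derivative has norm at most $\kappa$. Since $DH$ is uniformly continuous on the set used in (2.3), $\mathcal H$ is differentiable at $(u,p,\xi(u,p))$. Thus $\Phi=\Sigma\circ\mathcal H$ is differentiable there. By (2.3), its partial derivative in the sequence argument satisfies $\|D_\xi\Phi\|\le1/2$.

Lemma 2.1(a) gives $\xi=\Phi(u,p,\xi)$ on $U\times Q$. Because $\xi$ is Lipschitz continuous, its increment $\Delta\xi$ for an increment $\Delta$ of $(u,p)$ satisfies

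$$\Delta\xi=D_{(u,p)}\Phi\,\Delta+D_\xi\Phi\,\Delta\xi+o(\|\Delta\|).$$

Hence $\xi$ has the derivative $(I-D_\xi\Phi)^{-1}D_{(u,p)}\Phi$ at $(u,p)$, and (1.3) follows as explained in Section 1. The last assertion of the theorem follows from (2.2). $\square$

**Corollary 3.3.** *Assume* (A1)–(A3). *Suppose that $\sigma$ is strictly differentiable almost everywhere in $V$, or that*

$$(3.4)\qquad \int_0^{1/2}\frac{\omega_\sigma(t)}{t\log(1/t)}\,dt<\infty.$$

*Then $\xi$ is differentiable at $(u,p)$ for every $u\in U$ and almost every $p\in Q$.*

**Proof.** At a point of strict differentiability, the set in (1.5) meets some neighborhood of $0$ in a null set, so the point is steady. Under (3.4), Tonelli's theorem gives

$$\int_V\int\|D\sigma(y+v)-D\sigma(y)\|\,d\mu(v)\,dy\le\int\omega_\sigma(\|v\|)\,d\mu(v)<\infty.$$

The inner integral is then finite for almost every $y$, which implies (1.5). In both cases Theorem 3.1 applies. $\square$

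The first alternative covers path differentiable $\sigma$, whose Clarke Jacobian is a singleton almost everywhere [2]. In particular, it covers semialgebraic $F$.

The second alternative reaches beyond that class. Let $O\subset\mathbb R$ be a dense union of open intervals of lengths $2^{-j}$, $j\ge1$, translated so that $0$ is a density point of its complement. If $\sigma'=1+1_O$, then $\omega_\sigma(t)=O(t\log(1/t))$. Yet strict differentiability fails at almost every point outside $O$.

Steadiness cannot be necessary for each individual $f$, since Newton's method terminates when $f$ is affine. It becomes necessary when $F$ may be coupled with one smooth equation. Define $\hat F(x,a)=F(x)\times\{0\}$ on $\mathbb R^n\times\mathbb R$. Call a function $\hat f$, with any finite number of parameters, *admissible* if the equation $\hat f+\hat F\ni0$ satisfies (A1)–(A3) at the solution $(\bar x,0)$ with linearization $\hat h(x,a)=(h(x),a)$.

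**Theorem 3.4** (converse for the augmented equation). *Under* (A1) *and* (A2), *the following are equivalent.*

(a) *Almost every point in some neighborhood of $0$ is a steady point of $\sigma$.*

(b) *For every admissible $\hat f$, the Newton sequence mapping is differentiable for every starting point and almost every parameter sufficiently near the reference ones.*

(c) *For every admissible $\hat f$, the parameter derivatives of the Newton iterates converge for every starting point and almost every parameter sufficiently near the reference ones.*

**Proof.** Suppose (a) holds. The linearized inverse of the augmented equation is $\hat\sigma(y,q)=(\sigma(y),q)$. Fix $v\in\mathbb R^n$ with $\|v\|=r\le1/4$, and integrate the $(n+1)$-dimensional density of $\mu$ over its last variable $\tau$. The range $|\tau|\le\sqrt r$ contributes at most $Cr^{-n}/\log(1/r)$, and the remaining range contributes at most $Cr^{-n/2}$. For $r>1/4$ the integral is bounded. The marginal is therefore at most a constant times the $n$-dimensional measure $\mu$. Hence $(y,q)$ is steady for $\hat\sigma$ whenever $y$ is steady for $\sigma$, and Theorem 3.1 gives (b). As in Section 1, (b) implies (c).

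To prove that (c) implies (a), we construct one admissible function that detects almost every nonsteady point. Choose independent random vectors $v_j$, $j\ge2$, where $v_j$ is distributed according to the normalized restriction of $\mu$ to the shell $t_{j+4}<\|v\|\le t_{j+3}$. These shells have equal measure and fill a punctured ball. If $\sigma$ is differentiable at $y$ and $y$ is not steady, then for some $\varepsilon>0$

$$\sum_j\operatorname{Prob}\big(\|D\sigma(y+v_j)-D\sigma(y)\|>\varepsilon\big)=\infty.$$

By the second Borel–Cantelli lemma and Fubini's theorem, we can fix the $v_j$ so that

$$(3.5)\qquad D\sigma(y+v_j)\not\to D\sigma(y)\quad\text{for almost every nonsteady }y.$$

Take smooth functions $\zeta_j$ that vanish outside $(t_{j+1},t_j)$, equal $1$ on $[2t_{j+1},t_j/2]$, and have $C^2$ norm $O(t_{j+1}^{-2})$. Since $\|v_j\|\le t_{j+1}^4$, the series $\psi=\sum_jv_j\zeta_j$ converges in $C^2$, and $\psi(0)=\psi'(0)=0$. With $\chi(b)=b/(1-b)$, define

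$$\hat f(p,q,x,a)=\big(h(x)-p-\psi(a-q),\ \chi(a-q)\big),\qquad (p,q)\in\mathbb R^n\times\mathbb R.$$

This function is admissible at the parameter $(0,0)$, and the solution is $(\sigma(p),q)$.

Fix a starting point $(u,a_0)$ near $(\bar x,0)$ and put $b_k=a_k-q$. Newton's step for $\chi$ is $b_{k+1}=b_k^2$. For all but countably many small $q$ there is an $i$ with $t_{i+1}<|b_0|<t_i$. Then $b_k/t_{i+k}\to0$ and $b_k/t_{i+k+1}\to\infty$. For large $k$, the function $\psi$ is therefore equal to $v_{i+k}$ around $b_k$, and the first component of Newton's step reads

$$x_{k+1}=\sigma(p+v_{i+k}).$$

The $b_k$ do not depend on $p$. By (3.5), for almost every small $(p,q)$ with $p$ nonsteady, $D_px_k$ does not converge to $D\sigma(p)$. By Theorem 2.3, for almost every such $(p,q)$ the parameter derivatives then have no limit. Thus (c) forces the nonsteady points near $0$ to form a null set. $\square$

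## 4 Divergence almost everywhere

We now show that (3.4) is sharp without an additional equation and without adapting $f$ to $F$. We say that a Newton sequence has *finite order* if, for some integer $N$,

$$\|x_k-s(p)\|\ge t_{Nk}\quad\text{for all }k\ge N.$$

**Theorem 4.1** (sharpness of the integral condition). *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and*

$$(4.1)\qquad \int_0^{1/2}\frac{\omega(t)}{t\log(1/t)}\,dt=\infty.$$

*For each $n$ there is a strongly convex function $\varphi$ on $\mathbb R^n$, with Lipschitz continuous gradient $F=\nabla\varphi$, such that the following hold whenever $f$ and $(\bar p,\bar x)$ satisfy* (A1)–(A3) *with this $F$.*

(a) *One has $\omega_\sigma(t)=O(\omega(t))$ as $t\to0$.*

(b) *For every $u\in U$ and almost every $p\in Q$ such that $\xi(u,p)$ has finite order, the sequence $D_px_k(u,p)$ has no limit and $\xi(u,\cdot)$ is not differentiable at $p$.*

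(c) *If $D_x^2f(\bar p,\bar x)(v,v)\ne0$ for all $v\ne0$, and $U$ and $Q$ are small enough, the conclusions of* (b) *hold for every $u\in U$ and almost every $p\in Q$.*

For example, a bound $\omega_\sigma(t)=O((\log\log(1/t))^{-\beta})$ guarantees differentiability almost everywhere exactly when $\beta>1$.

To begin the construction, put $\alpha_j=\omega(t_{j+1})-\omega(t_{j+2})$. The part of the integral (4.1) over $[t_{j+1},t_j]$ is at most $\omega(t_j)\log2$. Hence

$$(4.2)\qquad \sum_{j\ge1}\alpha_j<\infty,\qquad \sum_{j\ge1}j\alpha_j=\sum_{j\ge1}\omega(t_{j+1})=\infty.$$

We will perturb $F$ on a set of density about $\alpha_j$ at scale $t_j$. By the first relation in (4.2), a typical solution meets only finitely many of these sets. A Newton sequence, however, has on the order of $j$ distinct terms at that scale, and the second relation will force it to meet infinitely many.

**Lemma 4.2** (choice of residues). *Let $R_j=1/t_j$. For all large $j$ there is a set $S_j\subset\mathbb Z/R_j\mathbb Z$ with $\#S_j\le2\alpha_jR_j$ such that every nonempty $T\subset\mathbb Z/R_j\mathbb Z$ with $\#T\le j$ satisfies*

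$$(4.3)\qquad \#\{0\le i<4^j\mid(T+i)\cap S_j=\emptyset\}\le4^j\big((1-\alpha_j)^{\#T}+j^{-2}\big).$$

**Proof.** Include each residue independently with probability $\alpha_j$. By Markov's inequality, the bound on $\#S_j$ fails with probability at most $1/2$.

We use McDiarmid's inequality [13]: if a function of independent variables changes by at most $c_i$ when the $i$-th variable changes, it exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/\sum c_i^2)$. The left side of (4.3) has mean $4^j(1-\alpha_j)^{\#T}$. It depends on at most $j4^j$ choices, and each affects it by at most $j$ because $4^j\le R_j$.

For a given $T$, therefore, (4.3) fails with probability at most $\exp(-2\cdot4^j/j^7)$. There are at most $R_j^j=2^{j2^j}$ sets $T$, and the product of these two bounds tends to zero. $\square$

Call $[it_j,(i+1)t_j)$ the *cell* of level $j$ and index $i$. For the large $j$ covered by Lemma 4.2, *mark* this cell if $i$ belongs to $S_j+\{-2,-1,0,1,2\}$ modulo $R_j$. No other cells are marked. The union $O_j$ of the marked cells of level $j$ is $1$-periodic, and

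$$(4.4)\qquad |O_j\cap[0,1)|\le10\alpha_j.$$

**Lemma 4.3** (sequences that avoid the marked cells). *Let $Z\subset\mathbb R^n$ be bounded and let $N$ be a positive integer. Suppose that functions $d_k:Z\to\mathbb R^n$, $k\ge N$, have the following properties:*

(a) *$d_k$ has Lipschitz constant $Ct_k$;*

(b) *$t_{Nk}\le\|d_k\|\le t_k$ and $\|d_{k+1}\|\le\|d_k\|/(2n)$ at every point of $Z$;*

(c) *for $x\in Z$, no coordinate of $x+d_k(x)$ lies in $\bigcup_{j\ge N}O_j$.*

*Then $Z$ has measure zero.*

**Proof.** Let $j$ be large, and let $W$ be a half-open dyadic cube of side $4^jt_j$ containing a point $x^*\in Z$. At least $j/(5N)$ integers $k$ lie between $j/(4N)$ and $j/(2N)$. We can choose a coordinate $\nu$ and a set $K$ of at least $j/(5nN)$ of these integers so that, for $k\in K$, the coordinate $\delta_k=d_k^\nu(x^*)$ of $d_k(x^*)$ is largest in absolute value. For $k<k'$ in $K$, (b) gives

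$$\frac12\ge|\delta_k-\delta_{k'}|\ge\frac{\|d_k(x^*)\|}{2n}\ge\frac{t_{\lfloor j/2\rfloor}}{2n}>t_j.$$

Let $w$ be the left endpoint of the $\nu$-th side of $W$, and let $\tau_k$ be the index of the cell of level $j$ containing $w+\delta_k$. The $\tau_k$, $k\in K$, are distinct modulo $R_j$. Let $T$ be the set of their residues.

Take $x\in Z\cap W$, and let $0\le i<4^j$ satisfy $x^\nu\in[w+it_j,w+(i+1)t_j)$. Since $k\ge j/(4N)$ for $k\in K$, (a) gives

$$|d_k^\nu(x)-\delta_k|\le C\sqrt n\,t_k4^jt_j\le t_j.$$

Thus $x^\nu+d_k^\nu(x)$ lies in a cell whose index differs from $\tau_k+i$ by at most $2$. By (c) this cell is unmarked, so $(T+i)\cap S_j=\emptyset$.

Put $\theta=1/(5nN)$. By (4.3), the fraction of dyadic subcubes of $W$ of side $t_j$ that meet $Z$ is at most $e^{-\theta j\alpha_j}+j^{-2}$. The lower bounds on $j$ used so far do not depend on $W$.

Let $\lambda_j$ be the total volume of the dyadic cubes of side $t_j$ that meet $Z$. Since $4^jt_j\le t_{j-1}$ for large $j$, we obtain

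$$\lambda_j\le(e^{-\theta j\alpha_j}+j^{-2})\lambda_{j-1}\le\exp\big(j^{-2}-(1-e^{-\theta j\alpha_j})\big)\lambda_{j-1}.$$

By (4.2), $\sum_j(1-e^{-\theta j\alpha_j})=\infty$. Hence $\lambda_j\to0$. $\square$

**Proof of Theorem 4.1.** For a marked cell $I$, let $\eta_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Let $r(I)$ be the number of marked cells containing $I$, including $I$ itself. Define

$$M=1+\sum_{I\text{ marked}}3^{-r(I)}\eta_I,\qquad \Psi(t)=\int_0^tM,\qquad F(x)=(\Psi(x^1),\dots,\Psi(x^n)).$$

The marked cells containing a given point are nested and have $r(I)=1,2,\dots$. Thus $1/2\le M\le3/2$, and $F$ is the Lipschitz continuous gradient of a strongly convex function.

*Proof of* (a). A cell $I$ of level $j$ satisfies $\int|\eta_I(\cdot+v)-\eta_I|\le4\min\{|v|,t_j\}$. For $|v|\le t$, periodicity and (4.4) give

$$\int_0^1|M(\cdot+v)-M|\le40\sum_j\alpha_j\min\{1,t/t_j\}.$$

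The terms with $t_{j+1}<t$ sum to at most $\omega(t)$. For the other terms, concavity gives
$$\alpha_j\,t/t_j\le\omega(t_{j+1})\,t/t_j\le\omega(t)\,t_j.$$
The integral is therefore at most $80\,\omega(t)$. It follows that $DF$ has $L^1$ modulus $O(\omega)$ on every ball.

The mapping $G$ is now a Lipschitz function, and $G(\sigma(y))=y$ on $2V$. Hence $|\{y\in2V\mid\sigma(y)\in E\}|\le C|E|$ for Borel sets $E$, and $D\sigma(y)=DG(\sigma(y))^{-1}$ for almost every $y\in2V$. For small $v$ and almost every $y\in V$ this gives

$$\|D\sigma(y+v)-D\sigma(y)\|\le\kappa^2\|DF(\sigma(y+v))-DF(\sigma(y))\|.$$

Apply Lemma 2.2 to $\phi=DF$, $g_1=\sigma$ and $g_2=\sigma(\cdot+v)$. We get $\omega_\sigma(t)\le C\omega(2\kappa t)$ for small $t$, and concavity yields (a).

*Proof of* (b). Fix $u$, and let $Q_0$ be the Borel set of those $p$ for which $\xi(u,p)$ has finite order and (1.3) holds. By Theorem 2.3, it suffices to show that $Q_0$ is null.

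By (4.2) and (4.4), almost every real number lies in only finitely many marked cells, is not a dyadic rational, and is a point where $\Psi'=M$. We have $y_k=G(x_k)$, and $G$ maps null sets to null sets. By (2.2), we may therefore remove a null set from $Q_0$ so that every coordinate of every $x_k$, $1\le k\le\infty$, has these three properties. We may also assume that $\sigma$ is differentiable at $y_\infty$.

Let $p\in Q_0$. By (2.1),

$$(4.5)\qquad f(p,x_k)+F(x_k)=e_k,\qquad f(p,s(p))+F(s(p))=0.$$

Differentiate these identities and use (1.3) together with $D_pe_k\to0$. This gives
$$\big(DF(x_k)-DF(s(p))\big)Ds(p)\to0.$$
Since $y_\infty=G\circ s$, Lemma 2.1(c) shows that $Ds(p)$ has rank $n$. Consequently,

$$(4.6)\qquad M(x_k^\nu)\to M(s^\nu(p))\quad\text{for }\nu=1,\dots,n.$$

Choose $J$ so that no coordinate of $s(p)$ lies in $O=\bigcup_{j\ge J}O_j$. Let $W$ be the open dyadic cube of side $t_J$ containing $s(p)$. On its $\nu$-th side, the terms of $M$ with level below $J$ are constant. Suppose that $r$ of them are nonzero there. Then every point $z\in O$ on that side satisfies

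$$|M(z)-M(s^\nu(p))|\ge3^{-r-1}-\sum_{i\ge r+2}3^{-i}=\tfrac12\,3^{-r-1}.$$

By (4.6), for all large $k$ the point $x_k$ lies in $W$ and has no coordinate in $O$.

Put $d_k=x_k-s(p)$. The set $Q_0$ is now a countable union of Borel sets $Q_1$, on each of which $J$, $W$ and an integer $N\ge J$ are fixed and the following holds for all $k\ge N$: the points $s(p)$ and $x_k$ lie in $W$ and have no coordinate in $O$, and the $d_k$ satisfy condition (b) of Lemma 4.3. The last property comes from finite order, (1.4) and Lemma 2.1(b). Fix one such set $Q_1$.

The integral $\int_0^t\eta_I$ vanishes for $t\notin I$. Therefore $F$ agrees with a single affine function at all points of $W$ having no coordinate in $O$. The linear part $\Lambda$ of this function equals $DF(s(p))$ for every $p\in Q_1$. Subtracting the identities (4.5), we find on $Q_1$ that

$$e_k=A_k(p)d_k,\qquad\text{where}\quad A_k(p)=\Lambda+\int_0^1D_xf(p,s(p)+\tau d_k)\,d\tau.$$

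The matrix $\Lambda+D_xf(\bar p,\bar x)=DG(s(p))$ has the inverse $D\sigma(y_\infty)$, of norm at most $\kappa$. By (2.3), $\|A_k(p)^{-1}\|\le2\kappa$. The $A_k$ are Lipschitz continuous uniformly in $k$. Lemma 2.1(b) now shows that $d_k=A_k^{-1}e_k$ has Lipschitz constant $Ct_k$ on $Q_1$.

Fix $p''$. By Lemma 2.1(c) and $y_\infty=G\circ s$, the function $p'\mapsto s(p',p'')$ has a Lipschitz continuous inverse. We can thus regard the $d_k$ as functions on

$$Z=\{s(p',p'')\mid(p',p'')\in Q_1\},$$

where they satisfy all the assumptions of Lemma 4.3. Hence $Z$ is null, and so is the corresponding section of $Q_1$. By Fubini's theorem $Q_1$ is null, and therefore $Q_0$ is null.

*Proof of* (c). For small $U$ and $Q$, Taylor's formula and the assumption on $D_x^2f$ give $\|e_k\|\ge c\|x_k-x_{k-1}\|^2$. From (1.4) and $\gamma\|d_0\|\le1/4$ we get $\|x_k-x_{k-1}\|\ge\frac34\|d_{k-1}\|$, and from (4.5) we get $\|e_k\|\le C\|d_k\|$. Hence $\|d_k\|\ge c\|d_{k-1}\|^2$ for some $c\in(0,1]$, which yields

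$$\|d_k\|\ge\big(c\|u-s(p)\|\big)^{2^k}.$$

The sequence thus has finite order unless $s(p)=u$. In that case $y_\infty(p)=G(u)$, which by (2.2) happens only on a null set. $\square$

For a concrete case, take $n=m=1$ and consider the problem of minimizing $e^x+\varphi(x)-px$. Then $f(p,x)=e^x-p$, and (1.2) is the proximal Newton method. All the assumptions of Theorem 4.1(c) hold at every solution. Locally, the iterates converge quadratically and their derivatives converge in the mean. Yet for every starting point those derivatives diverge at almost every $p$.

**Remark.** We have not determined whether steadiness is necessary for each individual equation satisfying the second-derivative condition of Theorem 4.1(c). Theorem 3.4 proves necessity for the class of augmented equations, and Theorem 4.1 proves that (3.4) is sharp without augmentation.

We finish by showing that (A3) cannot be dropped from Theorem 3.1. The example uses a period-halving sawtooth of the kind found in Kohn and Müller [10]. Let $\Gamma_0=\mathbb R$, and for $j\in\mathbb Z$ let

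$$\Gamma_a=2^{-j}\mathbb Z+\{0,|a|\}\quad\text{when }2^{-j-1}\le|a|\le2^{-j}.$$

The definitions agree at the endpoints, and $\operatorname{dist}(b,\Gamma_a)$ has Lipschitz constant $1$ in each variable. For $x=(a,b)$ and a scalar parameter $p$, take

$$f(p,a,b)=\Big(\frac a{1-a},\ b-p\Big),\qquad F(a,b)=\big(0,\ \tfrac12\operatorname{dist}(b,\Gamma_a)\big).$$

At $\bar p=0$ and $\bar x=0$, the mapping $G=I+F$ is a bi-Lipschitz bijection that is locally piecewise affine off the line $a=0$. Thus (A1) and (A2) hold, and almost every point is steady for $\sigma$. The solution is $s(p)=(0,p)$, while the iterates satisfy

$$a_k=a_0^{2^k},\qquad b_k+\tfrac12\operatorname{dist}(b_k,\Gamma_{a_k})=p.$$

If $a_0\ne0$, the derivative of $b_k$ with respect to $p$ equals $2$ or $2/3$ wherever it exists, so it never converges to $1$. The function $\xi(u,\cdot)$ is then nowhere differentiable, although the solution depends linearly on $p$.
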